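# Adversarial flows of ReLU networks: universality of signed gradient attacks and a gradient flow limit with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth classifiers, the iterative fast gradient sign method converges along subsequences to $\infty$-curves of maximal slope as the step size tends to zero. We determine what becomes of this result for ReLU networks. For the method itself, only the speed limit survives. We construct a convex network with one hidden layer on which, for almost every input in an open set, the iterates reach the minimizer and then leave it along any prescribed $1$-Lipschitz curve in a subspace of given dimension. The curve is selected by the subsequence of step sizes alone. The proof shows that signed gradient descent for least absolute deviations is Turing complete. We then recover the gradient flow for every ReLU network, of any depth, by averaging gradients before taking their sign. We characterize exactly the momentum schedules whose limits are $\infty$-curves of maximal slope for the Clarke slope. With noise of the order of the step size, the limits have maximal slope for the relaxed metric slope, without any convexity or genericity assumption.

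## 1 Introduction

This paper considers the continuous-time limit of adversarial attacks on networks with ReLU activations. Given a classifier $h$, a loss $\ell$ and a labeled input $(x^0,y)$, an attack tries to minimize
$$E(x)=-\ell(h(x),y)\qquad\text{on the cube}\qquad B=\{x\in\mathbb R^d:\|x-x^0\|_\infty\le\varepsilon\}.$$
The standard tool is the iterative fast gradient sign method [11, 14],
$$x_{k+1}=\Pi_B\big(x_k-\tau\operatorname{sign}\nabla E(x_k)\big),\tag{IFGSM}$$
where $\Pi_B$ clips each coordinate. Weigand, Roith and Burger [18] proved that if $\nabla E$ is Lipschitz, then a subsequence of the iterates converges, as $\tau\to0$, to an $\infty$-curve of maximal slope. Such a curve decreases the energy as fast as is possible at unit speed.

Their theorem excludes ReLU networks. In their experiments, the distance between (IFGSM) and the minimizing movement scheme decays much more slowly for ReLU than for a smooth activation, and they leave the analysis of this case open. They also ask whether random perturbations, as used in [19], fit into their framework. We address both questions.

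The difficulty is that the sign does not commute with averaging. Near a kink the iterates oscillate between several pieces of $E$. Their mean velocity is an average of signs of gradients, whereas steepest descent requires the sign of an average. Karimireddy et al. [13] observed that signed gradient descent can therefore stall on a convex function in the plane. Parshakova et al. [16] obtained non-convergence on convex Lipschitz functions also with momentum. We show that the oscillations can carry out an arbitrary computation and use it to steer the limit curve. Computational universality is known for online gradient descent with a changing loss [4], and for symmetric Hopfield networks driven by a clock [17]. We borrow the idea of a clock, but our energy is a single convex function.

For the positive results we use signed momentum [2], a variant of which is a popular attack [8]. Xiao, Hu and Toh [20] study its long-time convergence to stationary points in the sense of Clarke or of conservative fields. The Lyapunov function behind Step 3 of our Proposition 3.4 appears there and in [5], and chain rules along curves were used for subgradient methods in [7].

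Clarke stationarity does not distinguish a valley from a ridge. The finer notion of relaxed slope comes from the theory of minimizing movements [1]; see also [9] and [18, Section 2.1]. Noise is known to repel subgradient methods from certain nonsmooth saddles, under structural assumptions such as an active manifold [3, 6]. Our result concerns whole trajectories and all ReLU networks. Its proof uses an induction over faces, in the spirit of the theory of random walks in cones [10].

### 1.1 Setup

We write $\|\cdot\|$ for the $\ell^\infty$ norm and $\|\cdot\|_1$ for its dual, and set $\operatorname{sign}0=0$. Curves are defined on $[0,T]$ and compared in the uniform distance. The tangent and normal cones of a convex set $B$ are $T_B$ and $N_B$.

**Energies.** The *cells* of a finite family of hyperplanes are the connected components of its complement.

**Definition 1.1.** A continuous function $E:\mathbb R^d\to\mathbb R$ is *piecewise smooth* if there is a finite family of affine hyperplanes such that, on each cell $P$, it agrees with some $E_P\in C^1(\mathbb R^d)$. Its Clarke subdifferential is
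$$\partial_cE(x)=\operatorname{conv}\{\nabla E_P(x):x\in\overline P\}.$$

This class contains every composition of a $C^1$ loss with a network built from affine maps, ReLU activations and max-pooling. We always include the hyperplanes bounding $B$ in the family.

**Slopes.** Let $\mathcal E=E+\chi_B$, where $\chi_B$ is $0$ on $B$ and $+\infty$ outside. For $x\in B$, the metric slope, the relaxed slope and the Clarke slope are
$$|\partial\mathcal E|(x)=\max\{-E'(x;v):v\in T_B(x),\ \|v\|\le1\},$$
$$|\partial^-\mathcal E|(x)=\lim_{r\downarrow0}\ \inf\{|\partial\mathcal E|(z):z\in B,\ \|z-x\|\le r\},$$
$$|\partial_c\mathcal E|(x)=\min\{\|\xi\|_1:\xi\in\partial_cE(x)+N_B(x)\}.$$
They coincide for $C^1$-perturbations of convex functions, the class treated in [18, Section 3].

**Lemma 1.2.** *The relaxed slope and the Clarke slope are lower semicontinuous, and $|\partial_c\mathcal E|\le|\partial^-\mathcal E|$. Every Lipschitz curve $u$ in $B$ satisfies $|(E\circ u)'|\le|\partial_c\mathcal E|(u)\|u'\|$ almost everywhere.*

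*Proof.* The relaxed slope is lower semicontinuous by definition. For the Clarke slope, note that as $z\to x$ in $B$ we have $N_B(z)\subset N_B(x)$, and $\partial_cE(z)$ lies within $o(1)$ of $\partial_cE(x)$.

By the minimax theorem, some $v\in T_B(x)$ with $\|v\|\le1$ satisfies $\langle\xi,v\rangle\le-|\partial_c\mathcal E|(x)$ for all $\xi\in\partial_cE(x)$. Hence $|\partial_c\mathcal E|\le|\partial\mathcal E|$, and the first inequality follows by lower semicontinuity.

For almost every $t$, the vector $u'(t)$ is parallel to all hyperplanes of the family through $u(t)$. At such times $(E\circ u)'=\langle\xi,u'\rangle$ for every $\xi\in\partial_cE(u)+N_B(u)$. ∎

**Curves of maximal slope.** Let $G$ be the relaxed slope or the Clarke slope, and let $\eta\ge0$. We denote by $\Gamma_\eta(G)$ the set of $1$-Lipschitz curves in $B$ with $u(0)=x^0$ and
$$E(u(t))-E(u(s))\le-\int_s^t\big(G(u(r))-\eta\big)\,dr\qquad\text{for all }s\le t.$$
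These sets are compact by Fatou's lemma. The elements of $\Gamma_0(G)$ are the *$\infty$-curves of maximal slope* with respect to $G$, in the sense of [18, Definition 2.1].

**The attack.** Fix a Borel selection $g(x)\in\partial_cE(x)$ and a parameter $\alpha\in(0,1]$. Starting from $x_0=x^0$ and $m_{-1}=0$, set
$$m_k=(1-\alpha)m_{k-1}+\alpha g(x_k),\qquad x_{k+1}=\Pi_B\big(x_k-\tau\operatorname{sign}m_k+\tau\zeta_k\big).\tag{1.1}$$
The scheme is *noiseless* if $\zeta_k=0$. It is *noisy* if the $\zeta_k$ are independent and uniform on $[-2,2]^d$. We write $u_{\tau,\alpha}$ for the piecewise affine curve with $u_{\tau,\alpha}(k\tau)=x_k$.

The noiseless scheme with $\alpha=1$ is (IFGSM). For almost every $x^0$ and all step sizes in a given countable set, its iterates avoid the kinks of $E$, since they lie in $x^0+\tau\mathbb Z^d+\varepsilon\mathbb Z^d$.

### 1.2 Main results

Since $|r|=r^++(-r)^+$, the function $\|Ax\|_1$ is a convex ReLU network with one hidden layer. Already in this class the limits of (IFGSM) obey no evolution law. The precise statement is Theorem 2.6.

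**Universality:** *For every $p$ there are an injective integer matrix $A$, a $p$-dimensional subspace $V$ and a nonempty open set of inputs with the following property. For almost every such input, (IFGSM) for $E(x)=\|Ax\|_1$ reaches the minimizer $0$ at a time $t_0<T$ in the limit. Every $1$-Lipschitz curve in $V$ starting from $0$ is its limit on $[t_0,T]$ along some subsequence of $\tau_n=T/n$.*

This network is specially constructed, but the failure of the gradient flow description is stable. Proposition 2.1 gives an open set of networks with three neurons on which the attack lowers the loss that it is meant to raise, with or without noise.

Momentum repairs this, provided that it averages over many steps but over a short time. This is Theorem 4.2.

**Admissible momentum schedules:** *Let $\tau_n\to0$. The noiseless curves $u_{\tau_n,\alpha_n}$ approach $\Gamma_0(|\partial_c\mathcal E|)$ for every piecewise smooth energy if and only if $\alpha_n\to0$ and $\tau_n/\alpha_n\to0$.*

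Curves of maximal slope for the Clarke slope may still balance on a ridge or rest at a nonsmooth saddle. With noise we obtain the relaxed slope, in Theorem 4.3.

**Convergence to curves of maximal slope:** *For every piecewise smooth energy and every input, budget and time horizon, the noisy scheme satisfies*
$$\lim_{\alpha\to0}\ \limsup_{\tau\to0}\ \mathbb E\operatorname{dist}\big(u_{\tau,\alpha},\Gamma_0(|\partial^-\mathcal E|)\big)=0.$$

### 1.3 Outline

Section 2 treats (IFGSM) and proves universality. Section 3 establishes dissipation estimates for (1.1) on the tangent cones of a piecewise smooth energy. Section 4 deduces the convergence theorems and their consequence for distributional adversaries.

## 2 Signed gradient attacks on ReLU networks

### 2.1 A stable counterexample

**Proposition 2.1.** *Let $d=3$, $\varepsilon=1/2$ and $T=1/4$. Let $E$ be a network whose weights and biases are sufficiently close to those of*
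$$4(2x_1-x_2-x_3)^++4(x_2-x_3)^++(10-x_1-x_2+3x_3)^+.$$
*For almost every $x^0$ near $0$, with or without noise, every limit in law $u$ of $u_{T/n,1}$ satisfies $E(u(T))\ge E(x^0)+T/5$ almost surely.*

*Proof.* On $[-1,1]^3$ the displayed network has the four gradients
$$(-1,-1,3),\quad(7,-5,-1),\quad(-1,3,-1),\quad(7,-1,-5).$$
Each has one positive and two negative entries, and this persists under perturbation. So every signed step raises $x_1+x_2+x_3$ by $\tau$.

Use $r^+\ge r/6$, $r^+\ge r/2$ and $r^+\ge r$ for the three neurons, in this order. This gives the affine minorant $10+\frac13(x_1+x_2+x_3)$, which is exact at $0$. For a nearby network the same inequalities give an affine minorant which grows by at least $\tau/4$ in each signed step, and which is within $T/20$ of $E$ near $0$.

The accumulated noise tends to zero uniformly in probability. Since $T<\varepsilon$, clipping is inactive with probability tending to one. The claim follows. ∎

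### 2.2 Simulation of counter machines

**Definition 2.2.** A *register machine* consists of a finite set $\Sigma$, an initial state $q_0\in\Sigma$, and maps $e:\Sigma\to\{\pm1\}^r$ and $\delta:\Sigma\times\{0,1\}^r\to\Sigma$. Given $N(0)\in\mathbb Z^r$, it evolves in cycles $t=0,1,\dots$ by
$$z_t=(\mathbf 1_{N_i(t)\ge1})_{i\le r},\qquad N(t+1)=N(t)+e(q_t),\qquad q_{t+1}=\delta(q_t,z_t).$$

A program with nonnegative counters, increments, decrements and zero tests runs on such a machine with two cycles per instruction. A register stores twice the counter, and moves by $(+,+)$, $(-,-)$ or $(+,-)$.

In a sum of absolute values of affine functions, we call these affine functions *neurons*.

**Proposition 2.3.** *For every register machine there is a function $E_0(X)=\sum_l|\langle a_l,X\rangle+b_l|$ with integer coefficients and the following property. From every $N(0)$ one can compute an integer point $X_0$ whose orbit $X_{k+1}=X_k-\operatorname{sign}\nabla E_0(X_k)$ satisfies:*

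1. *No neuron and no partial derivative of $E_0$ vanishes at any $X_k$.*
2. *The coordinates include blocks $Y_1,\dots,Y_r\in\mathbb R^5$ with $Y_i=N_i(t)\,\omega$ at step $k=4t$, where $\omega=(2,2,2,2,4)$. All other coordinates stay bounded.*

*Proof.* We first prescribe the orbit and then build the energy. The *phase* of step $k$ is $\varphi=k\bmod4$.

**Step 1: The orbit.** We use one coordinate for each pair $(q,z)\in\Sigma\times\{0,1\}^r$, one for each state $q$, and one for each register. We call them pair bits, state bits and test bits. At even steps a bit equals $0$ (off) or $2$ (on). The bits move as follows.

| Phase | Pair bits | State bits and test bits |
|---|---|---|
| 0 | held: $+1$ | erased: move to $1$ |
| 1 | held: $-1$ | written: move to $0$ or $2$ |
| 2 | erased: move to $1$ | held: $+1$ |
| 3 | written: move to $0$ or $2$ | held: $-1$ |

The logical value of a held bit $x$ is $x/2$ in even phases and $(x-1)/2$ in odd phases.

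At the start of cycle $t$, exactly one pair bit $(q,z)$ is on, and $\delta(q,z)=q_t$. For $t=0$ we arrange this by adding a dummy state, and start the other bits at $0$. In phase 1 the state bits become the indicator of $q_t$, and the test bits become $z_t$. In phase 3 the pair bits become the indicator of $(q_t,z_t)$.

Each written state bit is a disjunction of held bits. Each written pair bit is a conjunction of held bits and their negations. So for each such bit $x$ there is an affine function $h_x$ of the held bits, with rational coefficients, which is positive if $x$ is to be switched on and negative otherwise. Likewise, in each phase $e_i(q_t)$ is given by an affine function $\hat e_i$ of the held bits, because either the pair bits or the state bits form an indicator that determines $q_t$.

Index the entries of $Y_i$ by $0,\dots,4$. Let $\beta_\varphi\in\mathbb Z^5$ have entry $-5$ in position $\varphi$ and $1$ elsewhere. Start from $Y_i=N_i(0)\omega$, and move $Y_i$ by $e_i(q_t)\operatorname{sign}\beta_\varphi$ in phase $\varphi$. The four moves add up to $e_i(q_t)\omega$. Since $\langle\beta_\varphi,\omega\rangle=0$, we have $|\langle\beta_\varphi,Y_i\rangle|\le27$ at all times.

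**Step 2: One energy for each phase.** Let $E^\varphi$ be the sum of the following terms:

- $|x-1|$ for each erased bit $x$;
- $|x-1-h_x|$ for each written state bit or pair bit $x$;
- $|\langle\beta_\varphi,Y_i\rangle-30\,\hat e_i|$ for each register;
- $K|x-4|$ for each held bit if $\varphi$ is even, and $K|x+1|$ if $\varphi$ is odd.

All these neurons are bounded on the whole orbit, uniformly in $N(0)$. None of them vanishes in phase $\varphi$.

Choose the integer $K$ so large that the last terms dominate the derivatives in the held bits. Every other coordinate occurs in at most one term. Thus, in phase $\varphi$, each partial derivative of $E^\varphi$ has modulus at least $1$ and sign opposite to the prescribed move. The only exception is that $E^1$ does not depend on the test bits.

**Step 3: The clock.** Add two coordinates $c_1,c_2$. Signed gradient descent for $|2c_1+c_2|+|c_1-2c_2|$ has the periodic orbit
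$$(1,0)\to(0,1)\to(-1,0)\to(0,-1)\to(1,0).$$
On it, $2c_1+c_2$ takes four distinct integer values. Subtracting a constant gives an affine function $\psi_\varphi$ which vanishes in phase $\varphi$ and has modulus at least $1$ in the other phases.

Let the integer $M$ exceed the bounds of Step 2. Replace each term $|h|$ of $E^\varphi$ by
$$|h+M\psi_\varphi|+|h-M\psi_\varphi|=2\max\{|h|,M|\psi_\varphi|\}.\tag{2.1}$$
Neither new neuron vanishes on the orbit. Near a point of phase $\varphi$, this expression equals $2|h|$. Near any other point of the orbit, it depends only on the clock.

Sum (2.1) over all terms and phases. For the test bit $x$ of register $i$, add the further term $|x-Y_{i,4}+\frac12|$. Its neuron never vanishes at an integer point. These further terms change each partial derivative by at most $1$, so among bits and blocks they decide only the moves of the test bits in phase 1. At that moment $x=1$ and $Y_{i,4}=4N_i(t)\pm1$. Hence $x$ moves up exactly when $N_i(t)\ge1$, as prescribed.

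Finally, add a multiple of the clock energy large enough to dominate the derivatives in $c_1,c_2$, and clear denominators. ∎

There is a fixed counter program whose halting problem, as a function of the initial counters, is undecidable [15]. Add a counter which increases until the program halts, and let the machine idle afterwards. Proposition 2.3 then gives the following.

**Corollary 2.4.** *There are an integer matrix $A$ and an integer vector $b$ for which no algorithm decides, given an integer point $X_0$, whether signed gradient descent for $\|AX+b\|_1$ with step size $1$ stays bounded.*

### 2.3 Proof of universality

**Lemma 2.5.** *For every $p$ there is a register machine with $N(0)=0$ and the following property. For every $1$-Lipschitz curve $\gamma:[0,1]\to\mathbb R^p$ with $\gamma(0)=0$, there are $S_j\to\infty$ such that*
$$N(\lfloor sS_j\rfloor)/S_j\to(\gamma(s),0)\qquad\text{uniformly in }s\in[0,1].$$

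*Proof.* The state stores a vector $v\in\{\pm1\}^p$, and the first $p$ registers move by $v$ in every cycle. We identify these vectors with the digits in base $2^p$. The other registers run a counter program in stages $i=2,3,\dots$.

Stage $i$ first replaces a counter holding $(i-1)!$ by $i!$, which takes $O(i!)$ instructions. It then extracts the $n_i$ digits of $i$ by repeated division, which takes $O(i)$ instructions in total. After each division it sets $v$ to the remainder and waits. The wait consists of moving the content $i!$ to a spare counter and back. It lasts $c\,i!+O(1)$ cycles, for a fixed $c>0$.

All earlier stages together last $O(n_i(i-1)!)=O(i!)$ cycles. So stage $i$ ends at a time $S(i)=c\,n_i\,i!+O(i!)$, and all but $O(i!)$ of this time is spent in its $n_i$ waits. Until then the other registers are $O(i!)$.

Consequently $N(\lfloor sS(i)\rfloor)/S(i)$ is within $O(1/n_i)$ of $(\gamma_i(s),0)$. Here $\gamma_i$ is the polygon with $n_i$ pieces of equal duration whose velocities are the digits of $i$. All digits but the leading one can be prescribed. By choosing each sign so as to move toward $\gamma$, we find indices $i\to\infty$ with $\gamma_i\to\gamma$ uniformly. ∎

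The biases of $E_0$ are measured in units of the step size, and its orbit needs a special starting point. It remains to generate both from a fixed network and a generic input.

**Theorem 2.6 (Universality).** *For every $p$ there are a dimension $d$, an injective integer matrix $A$ with $d$ columns, and a linear $\ell^\infty$-isometry $J:\mathbb R^p\to\mathbb R^d$ with the following property. Let $E(x)=\|Ax\|_1$ and $0<T\le\varepsilon$. For almost every $x^0$ with*
$$2\max_{j<d}|x^0_j|<t_0:=x^0_d<T,$$
*and for every $1$-Lipschitz curve $\gamma:[0,T-t_0]\to\mathbb R^p$ with $\gamma(0)=0$, there is a subsequence of $\tau_n=T/n$ along which (IFGSM) converges uniformly to a curve $u$ with*
$$u(t_0+t)=J\gamma(t)\qquad\text{for }0\le t\le T-t_0.$$

*Proof.* **Step 1: The network.** Apply Proposition 2.3 to the machine of Lemma 2.5, and translate so that $X_0=0$. Let $J$ send $v\in\mathbb R^p$ to the vector with $Y_i=v_i\omega/4$ for $i\le p$ and all other coordinates zero. Add three coordinates $y=(y_1,y_2,y_3)$, and define
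$$h_l=\langle a_l,X\rangle+4b_l(y_3-y_2),$$
$$E(X,y)=\sum_l2\max\{|h_l|,M|y_1-y_2|\}+\|X\|_1+K\|y\|_1.$$
We order the coordinates so that $y_1$ comes last. Choose the integer $M$ such that $|h_l(Z)|<M\|Z\|/4$ for all $l$ and all $Z\ne0$. Then choose the integer $K$ so large that $\operatorname{sign}\partial_{y_j}E=\operatorname{sign}y_j$ away from the kinks. By (2.1), $E$ has the form $\|Ax\|_1$ with $A$ integer and injective.

As $T\le\varepsilon$, clipping is inactive. By homogeneity, $Z_k=x_k/\tau$ follows signed gradient descent with step size $1$. We discard the null set of inputs for which some iterate meets a kink.

**Step 2: Good step sizes.** Let $Z^*$ be the point with $X=0$ and $y=(\frac12,\frac12,\frac34)$. Fix a small $\rho\in(0,\frac16)$. Call $n$ *good* if
$$nx^0/T\in Z^*+w+2\mathbb Z^d\qquad\text{for some $w$ with }\|w\|<\rho.$$
For almost every $x^0$, the number $1$ and the entries of $x^0/(2T)$ are rationally independent. By Weyl's equidistribution theorem, the good $n$ then have positive natural density. In particular, the ratio of consecutive good integers tends to $1$.

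**Step 3: The approach.** Let $n$ be good and large. The initial value of $y_1$ is within $\rho$ of $k_0+\frac12$ for an even integer $k_0$, and $k_0\tau_n\to t_0$. We claim that
$$Z_{k+1}=Z_k-\operatorname{sign}Z_k\qquad\text{for }k<k_0.$$
Assume this for the steps before $k$. Then $y_1$ has decreased by $k$ and is at least $4/3$. Every other coordinate has modulus at most $\max\{1,y_1/2\}\le\frac34y_1$. Hence $y_1-y_2\ge\|Z_k\|/4$, and all the maxima in $E$ are locally independent of $X$. This proves the claim.

At step $k_0$ all coordinates lie in $[-1,1]$. They agree with their initial values modulo $2$, because $k_0$ is even. Therefore $Z_{k_0}=Z^*+w$. The curves converge on $[0,t_0]$ to $u_j(t)=\operatorname{sign}(x_j^0)(|x_j^0|-t)^+$.

**Step 4: The computation.** From step $k_0$ on, $y_1,y_2,y_3$ move down and up together. Thus $|y_1-y_2|\le2\rho$ and $|4(y_3-y_2)-1|\le8\rho$ at all later steps.

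On the orbit $X_k$, the neurons and the partial derivatives of $E_0$ are nonzero integers. Suppose that the $X$-part of $Z_{k_0+k}$ is $X_k$ plus the $X$-part of $w$. If $\rho$ is small, depending only on the network, each $h_l$ has the sign of the corresponding neuron at $X_k$, and $|h_l|>M|y_1-y_2|$. Hence $\nabla_XE$ differs from $2\nabla E_0(X_k)$ by at most $1$ in each entry, and has the same signs. By induction, the supposition holds for every $k$.

Apply Lemma 2.5 to $s\mapsto\gamma(s(T-t_0))/(T-t_0)$. By Step 2 there are good $n_j$ with $4S_j\tau_{n_j}\to T-t_0$. Since the orbit moves at unit speed, Proposition 2.3(2) shows that the curves converge along these $n_j$ to $J\gamma(\cdot-t_0)$ on $[t_0,T]$. ∎

## 3 Dissipation on tangent cones

We now fix a piecewise smooth energy $E$ and the cube $B$. Let $w_i$ denote the normals of the hyperplanes, and let $\Lambda\ge1$ bound all $\|\nabla E_P\|_1$ on $B$.

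### 3.1 Tangent models

**Definition 3.1.** A *model* consists of a subfamily $\{w_i^\perp\}_{i\in I}$ of linear hyperplanes and a pair $(F,Q)$ such that:

- $F:\mathbb R^d\to\mathbb R$ is continuous and linear on each cell, with $\|\nabla F\|_1\le\Lambda$;
- $Q$ is a product of copies of $\mathbb R$, $[0,\infty)$ and $(-\infty,0]$, whose facets lie in these hyperplanes.

Its *rank* is the codimension of $L=\bigcap_{i\in I}w_i^\perp$. We set
$$s=\min\{\|\xi\|_1:\xi\in\partial_cF(0)+N_Q(0)\},\qquad\sigma=\inf_{y\in Q}|\partial(F+\chi_Q)|(y).$$

Both numbers lie in $[0,\Lambda]$. The *tangent model* at $x\in B$ is $(E'(x;\cdot),T_B(x))$, with the hyperplanes through $x$. In the same way, a model has a *localization* $(F_z,Q_z)=(F'(z;\cdot),T_Q(z))$ at each $z\in Q$. There are finitely many localizations, and those with $z\notin L$ have smaller rank. The localization agrees with $(F,Q)$ on the open cone
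$$U_z=\{y:\langle w_i,y\rangle\langle w_i,z\rangle>0\text{ for all }i\in I\text{ with }\langle w_i,z\rangle\neq0\}.$$

**Lemma 3.2.**

1. *The tangent model at $x$ has $s=|\partial_c\mathcal E|(x)$ and $\sigma\ge|\partial^-\mathcal E|(x)$.*
2. *Localization does not decrease $\sigma$.*
3. *For every model and every $\rho>0$ there is $R$ with the following property. If $y\in Q$ and $\operatorname{dist}(y,L)>R$, then the closed ball of radius $\rho$ about $y$ lies in $U_z$ for some $z\in Q\setminus L$.*

*Proof.* The identity for $s$ holds by definition. Let $y\in Q$. For small $t>0$, the cells and constraints at $x+ty$ correspond to those of the tangent model at $y$, and the gradients converge as $t\to0$. So $|\partial\mathcal E|(x+ty)\to|\partial(F+\chi_Q)|(y)$. This proves (1), and the same argument proves (2).

For (3), let $I'\subset I$ index the hyperplanes that meet the ball. Consider the polyhedral cone of all $z$ with
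$$\langle w_i,z\rangle=0\quad(i\in I'),\qquad\operatorname{sign}(\langle w_i,y\rangle)\,\langle w_i,z\rangle\ge0\quad(i\in I\setminus I').$$
It is contained in $Q$, and $y$ violates its constraints by $O(\rho)$. By Hoffman's bound [12], the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. Only finitely many systems occur. So this cone contains a point $z$ with $\|z-y\|\le C\rho$, where $C$ depends only on the normals. The ball lies in $U_z$, and $z\notin L$ if we take $R=C\rho$. ∎

**Definition 3.3.** An *$(\alpha,\theta)$-run* of a model is a process with $X_0\in Q$, $\|m_{-1}\|_1\le\Lambda$ and
$$m_k=(1-\alpha)m_{k-1}+\alpha g_k,\qquad X_{k+1}=\Pi_Q(X_k-\operatorname{sign}m_k+\zeta_k).$$
Here $g_k$ may be any measurable function of the past with $\|g_k\|_1\le\Lambda$ and with $\ell^1$ distance at most $\theta$ from $\partial_cF(X_k)$.

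Conditioned on its past, the continuation of a run is again a run. Each step has length at most $3$.

Let $\tilde X_k$ be obtained from $X_0$ with the same vectors $\operatorname{sign}m_k$, but without the noise. Put $W_k=\max_{j\le k}\|\sum_{i<j}\zeta_i\|$. Then
$$\|X_k-\tilde X_k\|\le2W_k,\qquad\|X_k-X_0\|\le k+2W_k,\qquad\mathbb EW_k^2\le6dk.\tag{3.1}$$
Indeed, consider a coordinate which starts at $a$, is clipped to $[0,\infty)$, and whose increments have partial sums $S_j$. At step $k$ it equals $S_k+\max\{a,-\min_{j\le k}S_j\}$. This formula and its mirror image give the first bound, which implies the second. The third is Doob's inequality.

### 3.2 Momentum and the Clarke slope

**Proposition 3.4.** *Let $\eta>0$ and $S=8\Lambda/\eta$. There is $\theta>0$ such that every $(\alpha,\theta)$-run of every model, noisy or noiseless, with $\alpha\le\theta$ satisfies*
$$\mathbb E[F(X_K)-F(X_0)]\le-K(s-\eta)\qquad\text{for }K=\lceil S/\alpha\rceil.$$

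*Proof.* By (3.1), the event $W_K>\alpha^{-3/4}$ has probability $O(\alpha^{1/2})$. Also $|F(X_K)-F(X_0)|\le3\Lambda K$. It therefore suffices to prove, for small $\theta$, that
$$F(X_K)-F(X_0)\le-K(s-\eta/2)\qquad\text{whenever }W_K\le\alpha^{-3/4}.\tag{3.2}$$
Suppose this fails for a sequence of realizations, indexed by $n$, with $\alpha_n\le\theta_n\to0$.

**Step 1: Rescaling.** Passing to a subsequence, we may assume that $I$ and $Q$ are fixed and that the gradient of $F_n$ converges on each cell. After changing $\theta_n$ and $\eta$ by $o(1)$, we may replace $F_n$ by its limit $F$.

Put $a_n=\alpha_nX_0$. Let $Y_n$ and $M_n$ be the piecewise affine curves which take the values $\alpha_n\tilde X_k-a_n$ and $m_{k-1}$ at $t=\alpha_nk$. Let $G_n(t)=g_{\lfloor t/\alpha_n\rfloor}$. Along a further subsequence:

- $Y_n\to Y$ and $M_n\to M$ uniformly on $[0,S]$, with Lipschitz limits;
- $G_n\to G$ weakly$^*$ in $L^\infty$;
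- $\langle w_i,a_n\rangle\to c_i\in[-\infty,\infty]$ for each $i\in I$.

By (3.1), also $\alpha_nX_{\lfloor t/\alpha_n\rfloor}-a_n\to Y(t)$ uniformly. Since $\partial_cF(y)\subset\partial_cF(0)$ for every $y$, we obtain
$$M'=G-M,\qquad G\in\partial_cF(0)\quad\text{almost everywhere}.$$
In particular, the $\ell^1$ distance from $M(t)$ to the convex set $\partial_cF(0)$ is at most $2\Lambda e^{-t}$.

**Step 2: Chain rule.** The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence, for almost every $t$ and each $i\in I$, either $\langle w_i,Y'(t)\rangle=0$ or $c_i+\langle w_i,Y(t)\rangle\ne0$.

Fix such a $t$. For large $n$, the points $a_n+Y(t)$ and $\alpha_nX_{\lfloor t/\alpha_n\rfloor}$ lie in a common open convex cone which meets only hyperplanes parallel to $Y'(t)$. Across a facet in $w_i^\perp$, the gradient of $F$ jumps by a multiple of $w_i$. So $\langle\xi,Y'(t)\rangle$ takes a single value as $\xi$ ranges over the Clarke subgradients in this cone. It follows that
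$$F'(a_n+Y(t);Y'(t))-\langle G_n(t),Y'(t)\rangle\to0.$$
Homogeneity of $F$ and dominated convergence now give
$$\lim_n\alpha_n\big(F(X_K)-F(X_0)\big)=\lim_n\big(F(a_n+Y(S))-F(a_n)\big)=\int_0^S\langle M+M',Y'\rangle\,dt.\tag{3.3}$$

**Step 3: Dissipation.** Consider a maximal open interval $(t_0,t_1)$ on which $M_j>0$. There is $t_*\in[t_0,t_1]$ such that $Y_j'=-1$ before $t_*$ and $Y_j'=0$ after it. The case $t_*<t_1$ occurs only if the $j$th factor of $Q$ is $[0,\infty)$, and we then call the coordinate *blocked* on $(t_*,t_1)$. Thus
$$\int_{t_0}^{t_1}M_j'Y_j'\,dt=M_j(t_0)-M_j(t_*)\le M_j(t_0),$$
and the right-hand side is zero unless $t_0=0$. Intervals with $M_j<0$ are symmetric, and $M_j'=0$ almost everywhere on $\{M_j=0\}$. Summing gives $\int_0^S\langle M',Y'\rangle\,dt\le\|M(0)\|_1\le\Lambda$.

Set $\nu_j=-M_j$ for blocked coordinates and $\nu_j=0$ otherwise. Then $\nu\in N_Q(0)$, and
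$$\langle M,Y'\rangle=-\|M+\nu\|_1\le-s+2\Lambda e^{-t}.$$
So (3.3) is at most $-sS+3\Lambda=-S(s-3\eta/8)$. This contradicts the failure of (3.2). ∎

### 3.3 Noise and the relaxed slope

If $s$ is clearly smaller than $\sigma$, a run might dissipate too slowly by staying near $L$. We show that in this case the same gap drives a noisy run away from $L$ for good.

**Proposition 3.5.** *For every $\eta>0$ there is $\theta>0$ with the following property. For every $\alpha\le\theta$ and every model there is a constant $C$ such that all noisy $(\alpha,\theta)$-runs satisfy*
$$\mathbb E[F(X_k)-F(X_0)]\le-k(\sigma-\eta)+C\qquad\text{for all }k.$$

*Proof.* We use induction on the rank, which is at most $d$. Put $\eta'=\eta/5$. Choose $\theta$ so that Proposition 3.4, and the assertion for all smaller ranks, hold with $\eta'$.

If $s\ge\sigma-4\eta'$, we apply Proposition 3.4 to consecutive blocks of steps and are done. This covers rank $0$, where $s=\sigma$. Assume from now on that $s<\sigma-4\eta'$.

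**Step 1: Away from $L$.** The localizations at points of $Q\setminus L$ are finite in number and have smaller rank. By induction and Lemma 3.2(2), if $K$ is large, each of their runs loses at least $K(\sigma-2\eta')$ in expected energy over $K$ steps. We also take $K$ so large that $2\Lambda\,\mathbb EW_K\le\eta'K$.

Take $R$ from Lemma 3.2(3) with $\rho=3K$, and set
$$\mathcal T=\{y\in Q:\operatorname{dist}(y,L)\le R\},\qquad Z_j=X_{jK}.$$
Write $\mathbb E_j$ for conditional expectation given the past at step $jK$. If $Z_j\notin\mathcal T$, the next $K$ steps form a run of one of these localizations. Hence
$$\mathbb E_j[F(Z_{j+1})-F(Z_j)]\le-K(\sigma-2\eta')\qquad\text{if }Z_j\notin\mathcal T.\tag{3.4}$$

**Step 2: A Lyapunov function.** Choose $\xi\in\partial_cF(0)+N_Q(0)$ with $\|\xi\|_1=s$, and let $f=F-\langle\xi,\cdot\rangle$. This function is positively homogeneous, $2\Lambda$-Lipschitz and invariant under translations in $L$. So $|f|\le2\Lambda R$ on $\mathcal T$. For $Z_j\notin\mathcal T$, (3.1) and (3.4) give
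$$\mathbb E_j[f(Z_{j+1})-f(Z_j)]\le-K(\sigma-2\eta')+sK+\eta'K\le-\eta'K.$$
These increments are bounded by $6\Lambda K$. Thus, for a small $\lambda>0$, the process $e^{\lambda f(Z_j)}$ is a supermartingale until $Z_j$ enters $\mathcal T$. By optional stopping, if
$$f(Z_j)\le-2\Lambda R-1/\lambda,\tag{3.5}$$
then the conditional probability of a later visit to $\mathcal T$ is at most $1/e$.

**Step 3: Escape.** The slope of the model at $0$ is at least $\sigma$. So there is $v\in Q$ with $\|v\|\le1$ and $F(v)\le-\sigma$. In particular $f(v)\le s-\sigma<0$.

Start a run at $y\in\mathcal T$, and compare it with the points $y_k=y+kv/2\in Q$. Suppose that $\|X_k-y_k\|\le\frac14$. The values of $\zeta_k$ for which
$$\|X_k-\operatorname{sign}m_k+\zeta_k-y_{k+1}\|\le\tfrac14$$
form a cube of side $\frac12$ inside $[-2,2]^d$. They have probability $8^{-d}$, and clipping does not increase the distance to $y_{k+1}$. So with probability at least $8^{-dk}$,
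$$f(X_k)\le\tfrac k2f(v)+2\Lambda(R+\tfrac14).$$
Choose $n$ such that this implies (3.5) for $k=nK$, and put $p=8^{-dnK}/2$. After any visit $Z_j\in\mathcal T$, with conditional probability at least $p$ there is no visit from index $j+n$ on. The expected number of visits is therefore at most $n/p$.

**Step 4: Conclusion.** A block starting in $\mathcal T$ exceeds the bound (3.4) by at most $4\Lambda K$. Consequently
$$\mathbb E[F(Z_j)-F(Z_0)]\le-jK(\sigma-2\eta')+4\Lambda Kn/p.$$
An incomplete block adds at most $4\Lambda K$. This proves the assertion. ∎

## 4 Adversarial attacks with momentum

### 4.1 Convergence to curves of maximal slope

The next lemma transfers estimates for runs to limit curves.

**Lemma 4.1.** *Let $G$ be the Clarke slope or the relaxed slope, let $\eta,\theta>0$, and let $\tau_n\to0$. Suppose that for each $x\in B$ there are integers $K_n\ge1$ with $\tau_nK_n\to0$ such that, for large $n$, all $(\alpha_n,\theta)$-runs of the tangent model at $x$ satisfy*
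$$\mathbb E[F(X_{K_n})-F(X_0)]\le-K_n(G(x)-\eta).$$
*Then every limit in law of $u_{\tau_n,\alpha_n}$ is concentrated on $\Gamma_{2\eta}(G)$. Here the runs and the scheme are either both noisy or both noiseless.*

*Proof.* The curves are $3$-Lipschitz, so their laws are tight. Over a short time interval each coordinate meets at most one end of its range. So (3.1) shows that any limit $u$ is almost surely $1$-Lipschitz.

Fix $x\in B$, and choose an open ball $U$ about $x$ with two properties. The doubled ball meets only hyperplanes through $x$, and on it each $\nabla E_P$ is within $\min\{\theta,\eta/3\}$ of $\nabla E_P(x)$ in $\ell^1$. Then $E-F(\cdot-x)$ is $\eta/3$-Lipschitz on the doubled ball.

Write $\tau=\tau_n$ and $K=K_n$. If $x_{jK}\in U$ and $n$ is large, the next $K$ steps of $(x_k-x)/\tau$ form a run of the tangent model. Hence $\Delta_j=E(x_{(j+1)K})-E(x_{jK})$ satisfies
$$\mathbb E_j\Delta_j\le-\tau K(G(x)-2\eta)\qquad\text{if }x_{jK}\in U.$$
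Up to time $T$, the martingale $\sum_j(\Delta_j-\mathbb E_j\Delta_j)$ has $O(1/(\tau K))$ increments of size $O(\tau K)$. By Doob's inequality it tends to zero uniformly in probability. Since $U$ is open, the limit almost surely satisfies
$$E(u(t'))-E(u(t))\le-(t'-t)(G(x)-2\eta)\qquad\text{whenever }u([t,t'])\subset U.\tag{4.1}$$

For each rational $q$, cover $\{G>q\}$ by countably many such balls with centers in this set. Almost surely (4.1) holds for all of them. At each point of differentiability, we get $(E\circ u)'(t)\le-q+2\eta$ for every rational $q<G(u(t))$. Integration gives $u\in\Gamma_{2\eta}(G)$. ∎

**Theorem 4.2 (Admissible momentum schedules).** *Let $\tau_n\to0$ and $\alpha_n\in(0,1]$. For the noiseless scheme, the following are equivalent:*

*(i) $\alpha_n\to0$ and $\tau_n/\alpha_n\to0$.*

*(ii) For every piecewise smooth $E$ and all $x^0,\varepsilon,T$, every limit point of $u_{\tau_n,\alpha_n}$ lies in $\Gamma_0(|\partial_c\mathcal E|)$.*

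*Proof.* **Step 1: (i) implies (ii).** For every $\eta>0$, Proposition 3.4 and Lemma 3.2(1) verify the hypothesis of Lemma 4.1 with $K_n=\lceil S/\alpha_n\rceil$. Now let $\eta\to0$.

**Step 2: Necessity of $\alpha_n\to0$.** Suppose that $\alpha_n\ge4\delta>0$ along a subsequence. We adapt the example of [13]. Take $T=1$, $\varepsilon=2$ and
$$E(x)=|x_1-x_2|+\delta(x_1+x_2),\qquad x^0=(c,0),$$
where $c\in(0,\delta)$ lies in none of the sets $\tau_n\mathbb Z$. The iterates avoid the kink. The momentum has the form $m_k=(\delta_k+\mu_k,\delta_k-\mu_k)$, with $0<\delta_k\le\delta$ and $\mu_k=(1-\alpha_n)\mu_{k-1}\pm\alpha_n$.

The inequality $|\mu_k|\le\delta$ cannot hold at two consecutive steps. When it fails, the step preserves $x_1+x_2$. So every limit curve has $E(u(1))\ge\delta(c-1)$. The Clarke slope is at least $2\delta$ in the interior of $B$, so (ii) would give $E(u(1))\le c+\delta c-2\delta$. This contradicts $c<\delta$.

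**Step 3: Necessity of $\tau_n/\alpha_n\to0$.** Suppose that $\tau_n/\alpha_n\ge b>0$ along a subsequence. Take $E(x)=|x|$ on $\mathbb R$, with $x^0=1$, $T=2$ and $\varepsilon=4$. Put $\kappa=e^{-4/b}$.

For large $n$, up to time $2$, every past gradient has a weight in $m_k$ between $\kappa\alpha_n$ and $\alpha_n$. The first $\lceil1/\tau_n\rceil$ gradients equal $1$. Hence $m_k$ stays positive until time $1+\kappa-o(1)$. Every limit curve equals $1-t$ on $[0,1+\kappa]$, and its energy increases after time $1$. ∎

**Theorem 4.3 (Convergence for the relaxed slope).** *For every piecewise smooth $E$ and all $x^0,\varepsilon,T$, the set $\Gamma_0(|\partial^-\mathcal E|)$ is nonempty, and the noisy scheme satisfies*
$$\lim_{\alpha\to0}\ \limsup_{\tau\to0}\ \mathbb E\operatorname{dist}\big(u_{\tau,\alpha},\Gamma_0(|\partial^-\mathcal E|)\big)=0.$$

*Proof.* Write $\Gamma_\eta=\Gamma_\eta(|\partial^-\mathcal E|)$. Given $\eta>0$, take $\theta$ from Proposition 3.5 and fix $\alpha\le\theta$. For the tangent model at $x$, choose an integer $K\ge\max\{1,C/\eta\}$. By Lemma 3.2(1), the hypothesis of Lemma 4.1 holds with $K_n=K$ and with $2\eta$ in place of $\eta$. So all limits in law as $\tau\to0$ are concentrated on $\Gamma_{4\eta}$.

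The sets $\Gamma_\eta$ with $\eta>0$ are therefore nonempty. They are compact and decrease to $\Gamma_0$. It follows that $\Gamma_0\ne\emptyset$ and that $\sup_{u\in\Gamma_\eta}\operatorname{dist}(u,\Gamma_0)\to0$ as $\eta\to0$. ∎

**Remark 4.4.** If $E$ is piecewise affine, the metric slope takes finitely many values and vanishes exactly at the local minimizers of $\mathcal E$. Outside the closure of this set, the relaxed slope is thus bounded below by a positive constant. For large $T$, every curve in $\Gamma_0(|\partial^-\mathcal E|)$ must therefore reach this closure. The Clarke slope gives no such conclusion. For $E(x)=-|x|$ with $x^0=0$ and $g(0)=0$, the noiseless scheme stays at the maximum.

### 4.2 Distributional adversaries

Let $\mu$ be a data distribution with bounded support and finitely many labels. Assume that each $E_y=-\ell(h(\cdot),y)$ is piecewise smooth, and let $T\le\varepsilon$. We denote by $\pi_{\tau,\alpha}$ the law of $(u_{\tau,\alpha},y)$ for the noisy scheme with $(x^0,y)\sim\mu$. We obtain the dissipation identity of [18, Section 5.2] for ReLU networks.

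**Corollary 4.5.** *Let $\pi_\alpha$ be a narrow limit point of $\pi_{\tau,\alpha}$ as $\tau\to0$, and let $\pi$ be a limit point of $\pi_\alpha$ as $\alpha\to0$. Let $\mu_t$ be the law of $(u(t),y)$ under $\pi$. Then $t\mapsto\mu_t$ is $1$-Lipschitz for the label-preserving $\infty$-Wasserstein distance, and*
$$\int E_y(x)\,d\mu_t=\int E_y(x)\,d\mu-\int_0^t\!\!\int|\partial^-E_y|(x)\,d\mu_r\,dr.$$

*Proof.* Let $\mathcal G$ be the closed set of pairs $(u,y)$ such that $u$ is an $\infty$-curve of maximal slope for $E_y$ with respect to $|\partial^-E_y|$. A $1$-Lipschitz curve stays in the interior of its budget cube before time $\varepsilon$. So Theorem 4.3 and Fatou's lemma show that $\pi$ is concentrated on $\mathcal G$.

The law of $((u(t),y),(u(t'),y))$ is a coupling which gives the Lipschitz bound. By Lemma 1.2, the dissipation inequality is an equality on $\mathcal G$. Integrating it against $\pi$ gives the identity. ∎

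## 5 Conclusion and outlook

On ReLU networks, (IFGSM) is in general not a discretization of a gradient flow. It can move the loss in the wrong direction on an open set of networks. On a single convex network, its limits include all curves in a subspace that respect the speed limit. Averaging gradients before taking their sign restores the description by $\infty$-curves of maximal slope for every depth, and noise improves the Clarke slope to the relaxed slope.

Several points remain open. The weights in Theorem 2.6 satisfy exact linear relations, and we do not know how large the set of limits can be for generic weights. Theorem 4.3 takes an iterated limit and gives neither a rate nor uniqueness of the limit curve. Finally, the attack of [8] normalizes each gradient before averaging. The averaged field is then no longer a gradient, and the proof of Proposition 3.4 does not cover it.
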